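\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\bx}{\square}
\newcommand{\dia}{\lozenge}
\newcommand{\st}{\mathsf{s}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\atom}{\mathrm{atom}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\poly}{\mathrm{poly}}

\title{Fixpoints in Standpoint Linear Temporal Logic:\\ A Decidability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

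\begin{document}
\maketitle

\begin{abstract}
\emph{Standpoint linear temporal logic} (SLTL) describes how a system evolves
under several, possibly conflicting, interpretations. Each of its temporal
operators follows a single interpretation. We add least and greatest fixpoints,
which let a formula change interpretation an unbounded number of times, and we
classify satisfiability by the kinds of fixpoint that may pass through each kind
of standpoint modality. Exactly one of the four combinations destroys
decidability. If no least fixpoint passes through a box, satisfiability is
EXPSPACE-complete, as for SLTL itself, with no bound on alternation. If this
combination is allowed, satisfiability is undecidable, already for SLTL formulae
conjoined with two fixed alternation-free sentences. Even so, every satisfiable
sentence has an $\omega$-regular model, and satisfiability is
$\Sigma^0_1$-complete. The full logic therefore has no sound and complete
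effective proof system. The same dichotomy holds for the linear-time
$\mu$-calculus of one synchronous agent with perfect recall, with 2EXPTIME in
place of EXPSPACE.
\end{abstract}

\section{Introduction}

Agents that describe the same system often disagree about what their words mean.
\emph{Standpoint logic} \citep{GR21} models each point of view as a set of
admissible interpretations, called \emph{precisifications}. The formula
$\bx_\st\phi$ says that $\phi$ holds in all precisifications of the standpoint
$\st$, and $\dia_\st\phi$ says that it holds in one of them. A central question
in this area is which logics can be given these modalities without losing their
algorithmic properties.

\citet{GGL23} raised this question for temporal reasoning. They introduced
\emph{standpoint linear temporal logic} (SLTL), in which a precisification is an
infinite sequence of states. Their PSPACE bound was later corrected by
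\citet{DW24}, who proved EXPSPACE-completeness by relating SLTL to the product of
LTL and S5. \citet{ABK25} studied model checking, also under semantics in which
agents learn from the history.

In all these logics a temporal operator stays on one precisification. However, a
procedure that is handed from one party to another may be read differently at
each stage. To say that such a procedure can succeed, stays safe, can go on
forever, or must end, one needs recursion that passes \emph{through} the
standpoint modalities. The standard language for temporal recursion is the
linear-time $\mu$-calculus, which is PSPACE-complete like LTL \citep{Var88}.

Earlier results suggest that adding standpoints to it should preserve
decidability. The product of LTL and S5 is the one-variable case of monodic
first-order temporal logic, and is decidable \citep{HWZ00,HKKWZ03}. Decidability
extends to fixpoints that act along the time axis \citep{FT11}. The undecidable
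one-variable extensions of \citet{HWZ02} and \citet{HK15} use branching time and
counting, respectively. For the epistemic $\mu$-calculus with perfect recall,
\citet{BDE13} give a fragment with decidable model checking. None of these results
settles satisfiability when a fixpoint crosses both dimensions.

We settle it here, for the structures of SLTL and also for structures in which
the set of precisifications narrows over time. The latter are the synchronous
systems of one agent with perfect recall \citep{HV89}. Our results are the
following.
\begin{enumerate}
\item If no least fixpoint passes through a box, satisfiability is
EXPSPACE-complete in the first semantics and 2EXPTIME-complete in the second.
These are the complexities of the logics without fixpoints, although the fragment
is strictly more expressive.
\item If least fixpoints may pass through boxes, satisfiability is undecidable in
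both semantics. The universal standpoint and two fixed sentences added to SLTL
suffice. Thus one standpoint makes a PSPACE-complete propositional temporal logic
undecidable.
\item Every satisfiable sentence of the full logic has a finite certificate, and
in the first semantics an $\omega$-regular model. Satisfiability is therefore
$\Sigma^0_1$-complete, and validity is not recursively axiomatisable.
\end{enumerate}

The dichotomy has a simple explanation. A witness for a diamond inherits its
obligations from a single moment. Candidate witnesses can thus be ranked linearly,
and only the best of each kind need be kept. A box places obligations from many
moments on the same precisification, which gives rise to vectors of ranks. We
show that pairs of ranks can already identify the positions of an arbitrarily
long word.

Our pre-models combine the quasi-models of \citet{HWZ00} with the choice functions
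and ordinal signatures of \citet{SE89}. The idea of making a model finite by
well-quasi-ordering its ordinal annotations is due to \citet{Koz88}.

Section~\ref{sec:logic} defines the logic and Section~\ref{sec:pre} introduces
pre-models. Section~\ref{sec:proofs} proves that they characterise satisfiability.
Section~\ref{sec:complexity} derives the upper bounds and proves undecidability,
and Section~\ref{sec:end} lists open questions.

\section{Standpoint Linear Temporal Logic with Fixpoints}\label{sec:logic}

\subsection{Language}

\begin{definition}[Formulae]
Fix countably infinite sets of propositional variables $\mathcal P$, of fixpoint
variables, and of standpoint symbols $\mathcal S$, where $\mathcal S$ contains the
\emph{universal standpoint} $*$. Formulae are given by
\[
\phi ::= p \mid \neg p \mid \st\preceq\st' \mid \st\not\preceq\st' \mid Z \mid
\phi\vee\phi \mid \phi\wedge\phi \mid \X\phi \mid \dia_\st\phi \mid \bx_\st\phi
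\mid \mu Z.\phi \mid \nu Z.\phi .
\]
A \emph{sentence} has no free fixpoint variables. We call $\dia_\st\phi$ a
\emph{diamond}, $\bx_\st\phi$ a \emph{box}, and both \emph{modal}. We write $\dia$
and $\bx$ for $\dia_*$ and $\bx_*$.
\end{definition}

Sentences are negated by duality, and $\top$ and $\to$ are the usual
abbreviations. We put $\F\psi=\mu Z.(\psi\vee\X Z)$,
$\G\psi=\nu Z.(\psi\wedge\X Z)$ and
$\psi\Until\chi=\mu Z.(\chi\vee(\psi\wedge\X Z))$ with $Z$ fresh. SLTL consists of
the sentences whose fixpoints all arise from these operators and the dual of
$\Until$.

By a \emph{subformula} we always mean an occurrence, and $|\phi|$ is the number of
subformulae of $\phi$.

\begin{definition}[Fragments]
The \emph{formula graph} of a sentence has an edge from each subformula to each of
its immediate subformulae, and from each occurrence of a variable to the fixpoint
that binds it. A fixpoint $\xi$ \emph{passes through} a modal subformula $\chi$ of
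$\xi$ if the graph has a path from $\chi$ to $\xi$ that stays inside $\xi$.

For $R\subseteq\{\mu\dia,\nu\dia,\nu\bx,\mu\bx\}$, the fragment $\Lang_R$ consists
of the sentences in which a fixpoint passes through a modal subformula only if the
pair of their kinds is in $R$. A sentence is \emph{tame} if it is in
$\Lang_{\{\mu\dia,\nu\dia,\nu\bx\}}$.
\end{definition}

In particular, $\xi$ passes through $\chi$ if its variable is free in $\chi$. The
definition also covers dependence by way of inner fixpoints, as do the active
variables of \citet{Koz83}. The smallest fragment $\Lang_\emptyset$ contains both
SLTL and the linear-time $\mu$-calculus. The fragments $\Lang_\emptyset$ and
$\Lang_{\{\mu\dia,\nu\bx\}}$ are closed under negation.

\paragraph{Example.}
Suppose that an application may be referred from one hearing to a later one, and
that the parties disagree about what counts as a referral ($q$), a hearing ($r$),
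a valid application ($v$) and an approval ($a$). Each referral may be read under a
different precisification. Consider the sentences
\begin{align}
&\mu Z.\bigl(\bx a\vee\dia(q\wedge\X\F(r\wedge Z))\bigr),\label{ex1}\\
&\nu Z.\bigl(\bx v\wedge\bx(q\to\X\G(r\to Z))\bigr),\label{ex2}\\
&\nu Z.\dia(q\wedge\X\F(r\wedge Z)),\label{ex3}\\
&\mu Z.\bx(q\to\X\G(r\to Z)).\label{ex4}
\end{align}
Sentence \eqref{ex1} says that some chain of referrals leads to an undisputed
approval, and \eqref{ex2} that validity is undisputed along all chains. Sentence
\eqref{ex3} says that some chain goes on forever, and its negation \eqref{ex4}
that all chains end. The first three are tame. We will see that two copies of the
fourth make SLTL undecidable.

\subsection{Semantics}

\begin{definition}[Structure]
A \emph{structure} is a tuple
$\langle\Pi,V,\lambda,(\sim_t)_{t\in\mathbb N}\rangle$. Here $\Pi$ is a non-empty
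set of precisifications, $V:\Pi\times\mathbb N\to2^{\mathcal P}$ gives each of
them a state sequence, and $\lambda$ maps standpoint symbols to non-empty subsets
of $\Pi$, with $\lambda(*)=\Pi$. The $\sim_t$ are equivalence relations on $\Pi$
with ${\sim_0}=\Pi\times\Pi$ and ${\sim_{t+1}}\subseteq{\sim_t}$. The structure is
\emph{static} if ${\sim_t}=\Pi\times\Pi$ for all $t$.
\end{definition}

A \emph{cell at time $t$} is a class of $\sim_t$, tagged with $t$. The cells form
a tree, in which the children of a cell are the cells at the next time that it
includes. In a static structure this tree is a single branch.

\begin{definition}[Satisfaction]
Given an assignment of subsets of $\Pi\times\mathbb N$ to its free variables, a
formula denotes a subset of $\Pi\times\mathbb N$. Variables and Boolean
connectives are read as usual, and:
\begin{itemize}
\item $p$ holds at $(\pi,t)$ iff $p\in V(\pi,t)$;
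\item $\st\preceq\st'$ holds iff $\lambda(\st)\subseteq\lambda(\st')$, and
$\st\not\preceq\st'$ holds otherwise;
\item $\X\psi$ holds at $(\pi,t)$ iff $\psi$ holds at $(\pi,t+1)$;
\item $\dia_\st\psi$ (resp.\ $\bx_\st\psi$) holds at $(\pi,t)$ iff $\psi$ holds at
$(\pi',t)$ for some (resp.\ every) $\pi'\in\lambda(\st)$ with $\pi'\sim_t\pi$;
\item $\mu Z.\psi$ and $\nu Z.\psi$ denote the least and greatest fixed points of
the map that sends a value of $Z$ to the denotation of $\psi$.
\end{itemize}
A structure is a \emph{model} of a sentence if the sentence holds at some
$(\pi,0)$. A sentence is \emph{satisfiable} if it has a model, and
\emph{statically satisfiable} if it has a static model.
\end{definition}

Static structures are those of SLTL, except that two precisifications may have the
same state sequence. This does not affect satisfiability: spare variables can
record membership in the standpoints of a sentence, and duplicates can then be
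merged. In general structures, $\bx$ is the knowledge operator of one synchronous
agent with perfect recall. Assuming that $\sim_0$ is total loses nothing in that
setting, since a formula depends only on the future of the runs in the current
cell.

\section{Automating Reasoning via Pre-Models}\label{sec:pre}

We first remove the standpoint symbols, following \citet{DW24}.

\begin{lemma}\label{lem:nf}
Every sentence can be transformed in polynomial time into a sentence $\dia\phi'$
that has no sharpening statements and no standpoint other than $*$. The
transformation preserves satisfiability and static satisfiability in both
directions, and it preserves membership in each $\Lang_R$.
\end{lemma}
\begin{proof}
Put $p_*=\top$. For each other standpoint $\st$ of the sentence take a fresh
variable $p_\st$ and add the conjunct
$\dia p_\st\wedge\bx(\G p_\st\vee\G\neg p_\st)$. Replace $\dia_\st\psi$ by
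$\dia(p_\st\wedge\psi)$ and $\bx_\st\psi$ by $\bx(p_\st\to\psi)$. Replace
$\st\preceq\st'$ and $\st\not\preceq\st'$ by $g$ and $\neg g$ for a fresh $g$, and
add the conjunct
\[
\bigl(\bx(p_\st\to p_{\st'})\wedge\bx\G g\bigr)\vee
\bigl(\dia(p_\st\wedge\neg p_{\st'})\wedge\bx\G\neg g\bigr).
\]
Finally, prefix the result by $\dia$. As $\sim_0$ is total, the added conjuncts
say exactly that each $p_\st$ defines a fixed non-empty set of precisifications
and that each $g$ has its intended value everywhere. They belong to
$\Lang_\emptyset$.
\end{proof}

Until the end of Section~\ref{sec:upper}, $\phi$ is a sentence of this form and
$n=|\phi|$.

A fixpoint that lies properly inside exactly $d$ fixpoints has \emph{priority}
$2d+1$ if it is a least fixpoint, and $2d$ otherwise. All other subformulae have
priority $2n$. An infinite sequence of subformulae is \emph{good} if the least
priority that occurs infinitely often is even.

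\begin{lemma}\label{lem:tame}
If $\phi$ is tame, then every infinite path in its formula graph that meets boxes
infinitely often is good.
\end{lemma}
\begin{proof}
The subformulae met infinitely often form a strongly connected set $C$. Take
$\xi\in C$ that lies properly inside no member of $C$. An edge that leaves $\xi$
leads to a fixpoint properly containing $\xi$, so all of $C$ lies inside $\xi$.
Hence $\xi$ is entered from inside, and so it is a fixpoint and has the least
priority in $C$. It passes through a box in $C$, so it is a greatest fixpoint.
\end{proof}

\begin{definition}[Atom]
Consider a set $\Delta$ of subformulae with a chosen disjunct for each disjunction
in $\Delta$. A \emph{local move} leads from a disjunction to its chosen disjunct,
from a conjunction to either conjunct, from a fixpoint to its body, or from a
variable to its fixpoint. The set with its choices is an \emph{atom} if it is
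closed under local moves, it contains no two complementary literals, and every
infinite sequence of local moves in it is good.
\end{definition}

There are at most $3^n$ atoms. We now arrange them in a tree whose nodes stand for
cells.

\begin{definition}[Layout]
A \emph{layout} is a rooted tree in which every node has a finite, non-zero number
of children. Each node owns a finite non-empty set of \emph{slots}. Each slot
carries an atom and is either \emph{settled} or \emph{unsettled}. \emph{Links}
lead from slots of a node to slots of its children. We require the following.
\begin{description}
\item[L1] All slots of a node contain the same modal formulae. If $\bx\psi$ is one
of them, all slots of the node contain $\psi$. If $\dia\psi$ is one of them, a
designated settled slot of the node, its \emph{witness}, contains $\psi$.
\item[L2] If $u$ is linked to $u'$ and contains $\X\psi$, then $u'$ contains
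$\psi$.
\item[L3] Every slot outside the root has an incoming link. Every settled slot has
an outgoing link, and all its outgoing links lead to settled slots.
\item[L4] The slots of the root contain $\phi$.
\end{description}
The layout is \emph{linear} if every node has one child. It has \emph{width} at
most $N$ if every node has at most $N$ slots and at most $N$ children.
\end{definition}

An unsettled slot stands for initial segments of precisifications that may be
needed as witnesses later. For instance, every static model of
$\G\dia p\wedge\bx\F p\wedge\bx\G(p\to\X\G\neg p)$ has, at each time, infinitely
many precisifications that are still waiting for $p$. Unsettled slots can
represent all of them. An infinite path of such slots is not itself a
precisification, so we do not ask it to fulfil $\F p$.

\begin{definition}[Pre-Model]
A \emph{thread} in a layout is a sequence of pairs $(u,\psi)$, with $\psi$ in the
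slot $u$, in which each step is of one of four kinds:
\begin{itemize}
\item a local move inside $u$;
\item from $(u,\X\psi)$ to $(u',\psi)$, where $u$ is linked to $u'$;
\item from $(u,\bx\psi)$ to $(u',\psi)$, where $u'$ is any slot of the same node;
\item from $(u,\dia\psi)$ to $(u',\psi)$, where $u'$ is the witness of $\dia\psi$
in the same node.
\end{itemize}
An infinite thread is \emph{idle} if from some point on it meets neither a modal
formula nor a settled slot. A layout is a \emph{pre-model} of $\phi$ if every
infinite thread is good or idle.
\end{definition}

By L3, an infinite thread that is not idle either meets modal formulae infinitely
often, or has a tail that lies in settled slots and meets no modal formula.

\section{Soundness and Completeness}\label{sec:proofs}

We use the \emph{evaluation game} of $\phi$ on a structure. Its positions are the
triples $(\pi,t,\psi)$ with $\psi$ a subformula, and they have the priority of
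$\psi$. Moves follow the edges of the formula graph. A move from $\X\psi$
increments $t$, a move from a modal formula replaces $\pi$ by any member of its
cell, and other moves keep $\pi$ and $t$. Verifier moves at disjunctions and
diamonds, and Refuter moves elsewhere. Verifier wins a play if it ends in a true
literal, or is infinite and good.

If $\psi$ is modal and $\pi\sim_t\pi'$, then $(\pi,t,\psi)$ and $(\pi',t,\psi)$
have the same moves. We regard them as \emph{one} position.

We rely on two standard facts \citep{EJ91,BW18}. First, $\phi$ holds at $(\pi,t)$
iff Verifier wins from $(\pi,t,\phi)$. Second, Verifier has a single positional
strategy that wins from all her winning positions.

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
If $\phi$ has a pre-model, it is satisfiable. If it has a linear pre-model, it is
statically satisfiable.
\end{theorem}
\begin{proof}
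A \emph{run} is an infinite sequence $\pi=u_0u_1\dots$ of linked slots that starts
in the root and contains a settled slot. By L3, every settled slot lies on a run,
and every run is settled from some point on. Let $\Pi$ be the set of runs. It is
non-empty because the diamond $\phi$ has a witness in the root. Let $V(\pi,t)$
consist of the propositional variables that occur as positive literals in $u_t$.
Put $\pi\sim_t\pi'$ if their slots at time $t$ belong to the same node. This
defines a structure, which is static if the layout is linear.

Let Verifier follow the choices of the current atom at disjunctions, and choose a
run through the witness at diamonds. By L1, L2 and L4, in a play from
$(\pi,0,\phi)$ the current formula always belongs to the current slot. So she wins
all finite plays.

An infinite play traces a thread with the same formulae. If this thread is not
idle, it is good. If it is idle, the play eventually stays on one run and in
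unsettled slots. It then advances in time only finitely often, so it ends with
local moves in one atom, and is again good.
\end{proof}

\subsection{Completeness for Tame Sentences}

For the rest of this section, fix a model of $\phi$ and a positional strategy as
above. A play \emph{conforms} if it starts in a position won by Verifier and
follows this strategy. Let $\atom(\pi,t)$ consist of the $\psi$ for which
$(\pi,t,\psi)$ is winning, with the disjuncts that the strategy chooses. This is
an atom.

We order tuples of ordinals $\alpha=(\alpha_0,\dots,\alpha_{2n})$
lexicographically. We write $\alpha\rhd_p\beta$ if
$(\alpha_0,\dots,\alpha_p)\ge(\beta_0,\dots,\beta_p)$, with strict inequality when
$p$ is odd. The following properties are immediate.
\begin{description}
\item[S1] If $\alpha\rhd_p\beta\rhd_q\gamma$, then $\alpha\rhd_{\min(p,q)}\gamma$.
\item[S2] If $\alpha'\ge\alpha\rhd_p\beta\ge\beta'$, then $\alpha'\rhd_p\beta'$.
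\item[S3] In an infinite chain $\alpha^0\rhd_{p_0}\alpha^1\rhd_{p_1}\cdots$, the
least number occurring infinitely often among the $p_i$ is even.
\end{description}
The next lemma recalls the signatures of \citet{SE89}.

\begin{lemma}\label{lem:sig}
One can assign a tuple $\sig(v)$ to each winning position $v$ so that
$\sig(v)\rhd_q\sig(v')$ for every conforming move from $v$ to $v'$, where $q$ is
the priority of $v$.
\end{lemma}
\begin{proof}
For odd $p$, write $v\leadsto_p w$ if there is a conforming play
$v=v_0,\dots,v_j=w$, with $j\ge1$, such that $p$ is the least priority of
$v_0,\dots,v_{j-1}$. An infinite $\leadsto_p$-chain would give a conforming play
that is not good. So we can define
$\sig(v)_p=\sup\{\sig(w)_p+1\mid v\leadsto_p w\}$, and we let the even coordinates
be $0$. For odd $p\le q$, $v'\leadsto_p w$ implies $v\leadsto_p w$, whence
$\sig(v)_p\ge\sig(v')_p$. If $q$ is odd, then also $v\leadsto_q v'$.
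\end{proof}

The number of witnesses chosen up to time $t$ may grow without bound, so we have
to merge them. Equality of atoms is not a sufficient criterion, as redirecting one
witness onto another can postpone a least fixpoint forever. We therefore also
record how each current formula descends from the original diamond.

\begin{definition}[Entry, Key]
An \emph{entry} is a winning position $e$ whose formula is a diamond. Let $t_e$ be
its time and $\pi_e$ the precisification that the strategy chooses there. For
$t\ge t_e$, the \emph{profile} of $e$ at $t$ is the set of pairs $(\chi,p)$ for
which there is a conforming play
\[
e=v_0,v_1,\dots,v_j=(\pi_e,t,\chi),\qquad j\ge1,
\]
such that $v_1,\dots,v_{j-1}$ are not modal and $p$ is the least priority of
$v_0,\dots,v_{j-1}$. We let $\key(e,t)$ be the pair of $\atom(\pi_e,t)$ and this
profile.
\end{definition}

\begin{theorem}[Completeness for tame sentences]\label{thm:tame}
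If $\phi$ is tame and satisfiable, it has a pre-model of width at most
$3^n(1+2^{n(2n+1)})$. If it is tame and statically satisfiable, it has a linear
pre-model within the same bound.
\end{theorem}
\begin{proof}
Fix a well-order $\sqsubseteq$ of the entries such that $e\sqsubseteq e'$ implies
$\sig(e)\le\sig(e')$.

\emph{Slots.} The nodes are cells of the model. Let $x$ be a cell at time $t$. Its
unsettled slots are the distinct atoms $\atom(\pi,t)$ with $\pi\in x$. Its settled
slots are the distinct keys $\key(e,t)$ with $t_e\le t$ and $\pi_e\in x$. The
\emph{owner} of a settled slot of $x$ is the $\sqsubseteq$-least such entry with
that key. The witness of a diamond in $x$ is $\key(e,t)$, where $e$ is the
corresponding entry.

\emph{Links.} For $\pi\in x$, link the unsettled slot $\atom(\pi,t)$ to the
following slots of the cell of $\pi$ at time $t+1$: the slot $\atom(\pi,t+1)$, and
every $\key(e,t+1)$ with $\pi_e=\pi$ and $t_e\le t+1$. A settled slot with owner
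$e$ gets exactly one outgoing link, to $\key(e,t+1)$ in the cell of $\pi_e$. Note
that the owner cannot increase along such a link.

Keep the root and, recursively, those children of a kept node to which one of its
settled slots is linked. Every kept node has a settled slot, and hence a kept
child. Conditions L1--L4 hold by construction. There are at most $2^{n(2n+1)}$
profiles, which gives the bound on the width. The layout is linear if the model is
static.

\emph{Threads.} Consider an infinite thread that is not idle. If it meets boxes
infinitely often, it is good by Lemma~\ref{lem:tame}.

Suppose that it has a tail in settled slots that meets no modal formula. The owner
never increases along this tail, so it is eventually a fixed entry $e$. From then
on the thread describes a conforming play on $\pi_e$, and so it is good.

In the remaining case, a tail of the thread meets infinitely many diamonds and no
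box. Take two consecutive diamonds on this tail, and let $e$ and $e'$ be the
corresponding entries. We claim the following for every pair $(u,\chi)$ after the
first diamond, up to and including the second. Let $p$ be the least priority met
from the first diamond up to, but excluding, $(u,\chi)$. Then
\[
u\text{ is settled, its owner is}\sqsubseteq e,\text{ and }(\chi,p)
\text{ belongs to the profile in }u.
\]
This holds for the first pair, where $u=\key(e,t_e)$. Assume it for $(u,\chi)$ at
time $t$, with $\chi$ not modal, and let $f$ be the owner of $u$. Since
$u=\key(f,t)$, the pair $(\chi,p)$ is witnessed by a play from $f$ to
$(\pi_f,t,\chi)$. The next step of the thread extends this play by a conforming
move. If the step is local, the new pair lies in the profile of $f$ at $t$.
Otherwise it lies in the profile of $f$ at $t+1$, and the new slot is
$\key(f,t+1)$, whose owner is $\sqsubseteq f$. This proves the claim.

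Apply the claim to the second diamond, and let $f$ be the owner of its slot. There
is a conforming play from $f$ to $e'$ whose least priority before $e'$ is $p$. By
Lemma~\ref{lem:sig} and S1 we get $\sig(e)\ge\sig(f)\rhd_p\sig(e')$. By S2 and S3,
the thread is good.
\end{proof}

\subsection{Completeness for All Sentences}

Without tameness we have to compare whole vectors of signatures. Recall that a
quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence has
$i<j$ with $x_i\le x_j$. Well-orders are wqos, and wqos are closed under finite
products and finite disjoint unions. By the lemma of \citet{Hig52}, the finite
words over a wqo form a wqo, where $w\le w'$ if some strictly increasing map sends
each position of $w$ to a position of $w'$ with a larger or equal letter.

A \emph{configuration} $c$ is an atom together with a signature $c(\psi)$, taken
from the range of $\sig$, for each $\psi$ in the atom. We put $c\le c'$ if the
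atoms are equal and $c(\psi)\le c'(\psi)$ for all $\psi$. The set $\mathcal C$ of
configurations is a wqo. We let $\conf(\pi,t)$ be $\atom(\pi,t)$ with the
signatures $\sig(\pi,t,\psi)$.

\begin{lemma}\label{lem:down}
The downward closed subsets of $\mathcal C$ form a wqo under inclusion.
\end{lemma}
\begin{proof}
A \emph{rectangle} is a set of configurations given by an atom and a strict upper
bound, possibly $\infty$, for each signature. Rectangles grow with their bounds,
so they form a wqo under inclusion. By Higman's lemma, so do their finite unions.
The complement of a downward closed set $D$ has finitely many minimal elements
$m$, and $D$ is the intersection of the corresponding sets
$\{c\mid m\not\le c\}$. Each of these sets is a finite union of rectangles, and
such unions are closed under finite intersection.
\end{proof}

\begin{theorem}[Completeness]\label{thm:full}
If $\phi$ is satisfiable, it has a pre-model of finite width. If it is statically
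satisfiable, it has a linear, ultimately periodic pre-model.
\end{theorem}
\begin{proof}
\emph{The tree.} For a cell $x$ at time $t$, let
$K_x=\{\conf(\pi,t)\mid\pi\in x\}$. This set may be infinite, but its set $M_x$ of
minimal elements is finite and non-empty. For each $m\in M_x$ choose
$\pi_{x,m}\in x$ with configuration $m$. Starting from the root, keep only those
children of $x$ that contain some $\pi_{x,m}$. This leaves a finitely branching
tree without leaves.

Say that a cell $y$ \emph{returns} to a proper ancestor $z$ if
\begin{itemize}
\item[(a)] every member of $K_z$ is below or equal to a member of $K_y$, and
\item[(b)] every member of $K_y$ is above or equal to a member of $K_z$.
\end{itemize}
Associate with each $x$ two downward closed sets: the downward closure of $K_x$,
and the complement of its upward closure. Conditions (a) and (b) say that both
sets for $z$ are included in those for $y$. By Lemma~\ref{lem:down}, every branch
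thus has a returning cell.

Call a kept cell \emph{inner} if neither it nor any of its ancestors returns. By
K\H{o}nig's lemma there are finitely many inner cells. For a kept child $y$ of an
inner cell, let $\hat y=y$ if $y$ is inner, and otherwise let $\hat y$ be an
ancestor to which $y$ returns. In both cases $\hat y$ is inner, and (a) and (b)
hold with $z=\hat y$. Form the finite multigraph on the inner cells that has one
edge from $x$ to $\hat y$ for each kept child $y$ of $x$. The layout will be its
unfolding from the root.

\emph{Slots.} Let $\Theta$ be the finite set of signatures of winning modal
positions in inner cells. The \emph{outline} $\bar c$ of a configuration $c$
consists of its atom and the set
\[
\{(\theta,p,\psi)\mid\theta\in\Theta,\ 0\le p\le2n,\ \theta\rhd_p c(\psi)\}.
\]
There are finitely many outlines. The settled slots of an inner cell $x$ are the
members of $M_x$, and its unsettled slots are the outlines of members of $K_x$. A
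settled slot \emph{represents} itself. An unsettled slot represents all members of
$K_x$ with that outline. As the witness of a diamond, take a member of $M_x$ below
or equal to the configuration of the precisification chosen by the strategy.

\emph{Links.} Consider the edge from $x$ to $\hat y$ given by the child $y$, and
let $t$ be the time of $x$. For all $\pi\in y$ and $c\in K_{\hat y}$ with
$c\le\conf(\pi,t+1)$, add the following links:
\begin{itemize}
\item from the outline of $\conf(\pi,t)$ to $\bar c$;
\item from the outline of $\conf(\pi,t)$ to $c$, if $c\in M_{\hat y}$;
\item from $m$ to $c$, if $c\in M_{\hat y}$ and $\pi=\pi_{x,m}$.
\end{itemize}
By (a), every slot of $\hat y$ has an incoming link along this edge. By (b), every
settled slot $m$ of $x$ has an outgoing link along the edge given by the child
that contains $\pi_{x,m}$. This yields L3. Condition L2 holds because comparable
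configurations have the same atom, and L1 and L4 are immediate. The unfolding has
finite width. If the model is static, it is linear and ultimately periodic.

\emph{Threads.} Consider an infinite thread that is not idle. Suppose first that
it has a tail in settled slots that meets no modal formula. Each step of the tail,
from $(m,\psi)$ to $(m',\psi')$, satisfies $m(\psi)\rhd_q m'(\psi')$ for the
priority $q$ of $\psi$, by Lemma~\ref{lem:sig} and S2. So the thread is good by
S3.

Otherwise it meets modal formulae infinitely often. Take two consecutive such
occurrences, and let $\theta,\theta'\in\Theta$ be the signatures of the
corresponding positions in inner cells. We claim the following for every pair
$(u,\chi)$ after the first occurrence, up to and including the second. If $p$ is
the least priority met from the first occurrence up to, but excluding, $(u,\chi)$,
then
\[
\theta\rhd_p c(\chi)\quad\text{for every $c$ that $u$ represents.}
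\]
Since $\theta\in\Theta$, it suffices to check this for one such $c$.

For the first pair the claim follows from Lemma~\ref{lem:sig}, together with S2 in
the case of a diamond. A local move preserves it by Lemma~\ref{lem:sig} and S1,
because $c$ occurs in the model. Now consider a step from $(u,\X\chi)$ to
$(u',\chi)$ along a link that was added for $\pi$ and $c$. Then $u$ represents
$\conf(\pi,t)$, the slot $u'$ represents $c$, and
\[
\theta\rhd_p\sig(\pi,t,\X\chi)\rhd_{2n}\sig(\pi,t+1,\chi)\ge c(\chi).
\]
By S1 and S2, this proves the claim.

A modal position is shared by its whole cell, so at the second occurrence the
claim reads $\theta\rhd_p\theta'$. By S3, the thread is good.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

\subsection{Upper Bounds}\label{sec:upper}

We use two facts about a nondeterministic B\"uchi automaton with $k$ states. It
has a complement B\"uchi automaton whose states have size $\poly(k)$ and whose
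transitions on a letter can be checked in polynomial time from the original
transitions on that letter \citep{KV01}. It also has an equivalent deterministic
parity automaton with $2^{O(k\log k)}$ states and $O(k)$ priorities \citep{Pit07}.

\begin{lemma}\label{lem:width}
Given $\phi$ and $N$, one can decide in space $\poly(N,n)$ whether $\phi$ has a
linear pre-model of width at most $N$, and in time $2^{\poly(N,n)}$ whether it has
any pre-model of width at most $N$.
\end{lemma}
\begin{proof}
Number the slots of each node. A branch of a layout is then an infinite word. Each
letter describes a node, one of its children and the links between them, and has
size $\poly(N,n)$. Conditions L1--L4 concern only a node and its children. So does
the requirement that all infinite threads confined to one node are good or idle,
which is a question about cycles in a graph with at most $Nn$ vertices. We call
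these the \emph{local conditions}. They can be checked in time $\poly(N,n)$.

Any other offending thread advances along a branch forever. A B\"uchi automaton
$\mathcal B$ with $\poly(N,n)$ states recognises the branches that carry one. It
guesses an odd priority $p$ and a tail of the thread with no smaller priority, and
it stores the pair by which the thread enters the current node. It checks that $p$
occurs infinitely often, and that modal formulae or settled slots do too. Its
transitions are reachability questions within one letter.

In the linear case, guess letter by letter a lasso that satisfies the local
conditions and is accepted by the complement of $\mathcal B$. This takes
nondeterministic space $\poly(N,n)$, and Savitch's theorem applies.

In the general case, consider the following game. One player supplies a root and
then, in each round, the children of the current node with their links, subject to
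the local conditions. The other player picks a child. The first player wins if she
is never stuck and $\mathcal B$ rejects the resulting branch. She has a winning
strategy iff the required pre-model exists. Determinising $\mathcal B$ gives a
parity game of size $2^{\poly(N,n)}$ with $\poly(N,n)$ priorities, which can be
solved in time $2^{\poly(N,n)}$.
\end{proof}

\subsection{Undecidability}

For $i=1,2$, consider the fixed sentences
\[
\tau_i=\mu Z.\bx\bigl(q_i\to\X\G(r\to Z)\bigr),\qquad
\tau_i'=\mu Z.\bx\bigl(q_i\to\X\F(r\wedge Z)\bigr).
\]
The first is a copy of \eqref{ex4}. The second uses least fixpoints only, so
$\G\tau_i'$ is alternation-free. Let $\upsilon=\bx\G(r\to\X\G\neg r)$, which says
that $r$ holds at most once on each precisification.

An instance $I$ of Post's correspondence problem is a list
$(u_1,v_1),\dots,(u_m,v_m)$ of pairs of non-empty words over an alphabet $A$. A
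solution is a non-empty sequence $j_1,\dots,j_l$ with
$u_{j_1}\cdots u_{j_l}=v_{j_1}\cdots v_{j_l}$. Solvability is undecidable
\citep{Pos46}, and indeed $\Sigma^0_1$-complete.

\begin{theorem}\label{thm:pcp}
From $I$ one can compute an SLTL sentence $\phi_I$, with no standpoint other than
$*$, such that the following are equivalent:
\begin{enumerate}
\item[(i)] $I$ has a solution;
\item[(ii)] $\phi_I\wedge\G\tau_1\wedge\G\tau_2$ has a static model with finitely
many precisifications;
\item[(iii)] $\phi_I\wedge\G\tau_1\wedge\G\tau_2$ is satisfiable;
\item[(iv)] $\phi_I\wedge\upsilon\wedge\G\tau'_1\wedge\G\tau'_2$ is statically
satisfiable;
\item[(v)] $\phi_I\wedge\upsilon\wedge\G\tau'_1\wedge\G\tau'_2$ is satisfiable.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The sentence.} Use the letters of
$\Sigma=(A\times\{1,2,3,4\})\cup\{\#\}$ as propositional variables. The letter
$(a,k)$ lies on \emph{track} $k$, and $T_k=\bigvee_{a\in A}(a,k)$. Tracks 1 and 2
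are \emph{partners}, as are tracks 3 and 4. We write $\bar k$ for the partner of
$k$, and $w^{(k)}$ for the copy of a word $w$ on track $k$. Put
\[
d_j=u_j^{(1)}v_j^{(2)}v_j^{(3)}u_j^{(4)} .
\]
A \emph{block} is a word $\#d_{j_1}\cdots d_{j_l}$ with $l\ge1$. Its tracks 1 and
4 spell $u_{j_1}\cdots u_{j_l}$, and its tracks 2 and 3 spell
$v_{j_1}\cdots v_{j_l}$. Hence a block encodes a solution as soon as each odd
track spells a subsequence of its partner.

Let $\beta$ be an LTL formula saying that exactly one letter holds at each time
and that the letters form an infinite sequence of blocks. For the latter it
suffices to say two things. The letter $\#$ holds initially and infinitely often,
and is always followed by a track-1 letter. The first letter of each maximal
stretch of track-1 letters starts some $d_j$, which is followed by $\#$ or by a
track-1 letter.

Let $\epsilon_k=q_1\wedge q_2$ for odd $k$, and $\epsilon_k=\top$ for even $k$.
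For $c=(a,k)$, put
\[
\mathit{match}_c=\bigl(\neg\#\wedge(T_{\bar k}\to q_1)\bigr)\Until
\Bigl((a,\bar k)\wedge\epsilon_k\wedge
\X\bigl((T_{\bar k}\to q_2)\Until\#\bigr)\Bigr).
\]
Read just after a $\#$, this selects an occurrence of $a$ on the partner track of
the current block. Within that track and block, $q_1$ holds before the occurrence
and $q_2$ after it. If $k$ is odd, both also hold at the occurrence. Define
\[
\phi_I=\bx\beta\ \wedge\ \G\bigvee_{c\in\Sigma}\bx c\ \wedge\ \G\dia r\ \wedge
\bigwedge_{c\ne\#}\bx\G\Bigl(\bigl(\#\wedge\X\F(\#\wedge\F(r\wedge c))\bigr)
\to\X\,\mathit{match}_c\Bigr).
\]

\emph{From a solution to a model.} Let $w$ be the block of a solution, so that all
four tracks spell the same word. We build a static structure in which all
precisifications carry the letters $w^\omega$. The \emph{index} of a time not
labelled $\#$ is its place within its own track and block.

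For each position $y$ of $w$, take one precisification, on which $r$ holds exactly
at the copies of $y$. If $y$ is labelled $\#$, then $q_1$ and $q_2$ never hold on
it. If $y$ has track $k$ and index $j$, then $q_1$ and $q_2$ hold only on track
$\bar k$. There, in every block, $q_1$ holds at the indices below $j$, $q_2$ holds
at the indices above $j$, and both hold at $j$ if $k$ is odd. This structure
satisfies $\phi_I$.

Write $t\to_i t'$ if $t<t'$ and some precisification has $q_i$ at $t$ and $r$ at
$t'$. Give a time of index $j$ the weight $2j+1$ if its track is odd, and $2j$
otherwise. Weights are bounded and increase strictly along $\to_1$. The same is
true of $\to_2$ if indices are counted from the right. So neither relation has an
infinite path, and well-founded induction shows that $\tau_1$ and $\tau_2$ hold at
all times. This proves (ii).

For (iv), take instead one precisification for each time $y$. Let $r$ hold only at
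$y$, and let $q_1$ and $q_2$ hold as above, but only in blocks before that of $y$.
Then $\phi_I\wedge\upsilon$ holds. Every occurrence of $q_i$ is followed by $r$,
so the same induction establishes $\tau_i'$ at all times.

Clearly (ii) implies (iii), and (iv) implies (v).

\emph{From a model to ranks.} Suppose that the sentence in (iii) or (v) holds at
$(\pi_0,0)$ in some structure. Divide time into the blocks spelled by $\pi_0$. For
every time $y$ choose $\sigma_y\sim_y\pi_0$ on which $r$ holds at $y$. For all
$t\le y$ we have $\sigma_y\sim_t\pi_0$, so $\sigma_y$ and $\pi_0$ carry the same
letters up to $y$.

Let $Z_i^\alpha$ be the ordinal approximants of $\tau_i$ or of $\tau'_i$,
according to the case. Each is a union of cells, since the body of the fixpoint is
a box. Let $\rho_i(t)$ be the least $\alpha$ with $(\pi_0,t)\in Z_i^{\alpha+1}$.
Then
\begin{equation}\label{eq:rank}
\text{if $t<y$ and $q_i$ holds at $(\sigma_y,t)$, then $\rho_i(t)>\rho_i(y)$.}
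\end{equation}
Indeed, the box at $(\pi_0,t)$ applies to $\sigma_y$ and yields
$(\sigma_y,y)\in Z_i^{\rho_i(t)}$. In the case of $\tau_i'$, this uses that $y$ is
the only time at which $r$ holds on $\sigma_y$. Since $\sigma_y\sim_y\pi_0$, we
get $(\pi_0,y)\in Z_i^{\rho_i(t)}$, as required.

\emph{From ranks to a solution.} Label each time $t$ by its letter and the pair
$(\rho_1(t),\rho_2(t))$. Comparing letters by equality and ranks componentwise
gives a wqo. By Higman's lemma there are a block $B$, a later block $B'$, and a
map $h:B\to B'$ that preserves letters and satisfies $\rho_i(y)\le\rho_i(h(y))$
for $i=1,2$.

Let $y\in B$ have the letter $c=(a,k)$. The last conjunct of $\phi_I$ makes
$\mathit{match}_c$ true on $\sigma_{h(y)}$ just after the $\#$ of $B$. Let
$f(y)\in B$ be an occurrence of $(a,\bar k)$ that it selects. By \eqref{eq:rank}
and the choice of $h$, every $t\in B$ on track $\bar k$ satisfies
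\begin{equation}\label{eq:match}
t<f(y)\ \Rightarrow\ \rho_1(t)>\rho_1(y),\qquad
t>f(y)\ \Rightarrow\ \rho_2(t)>\rho_2(y).
\end{equation}
If $k$ is odd, both conclusions also hold for $t=f(y)$. These inequalities involve
the single block $B$.

Let $y$ lie on an odd track, so that $\rho_i(f(y))>\rho_i(y)$ for $i=1,2$. Apply
\eqref{eq:match} to $f(y)$ in place of $y$, with $t=y$. Both conclusions are
false, so both premises are false, and $f(f(y))=y$.

Now let $y<y'$ lie on the same odd track, and suppose that $f(y')\le f(y)$. The
inequalities for $y$, with $t=f(y')$, give $\rho_1(f(y'))>\rho_1(y)$. Since
$y<y'=f(f(y'))$, those for $f(y')$, with $t=y$, give $\rho_1(y)>\rho_1(f(y'))$.
This is a contradiction.

Hence $f$ is strictly increasing on each odd track. It also preserves the letters
of $A$, so each odd track of $B$ spells a subsequence of its partner. Therefore
$B$ encodes a solution.
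\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{thm:main}
Let $R\subseteq\{\mu\dia,\nu\dia,\nu\bx,\mu\bx\}$.
\begin{enumerate}
\item If $\mu\bx\notin R$, then for $\Lang_R$ static satisfiability is
EXPSPACE-complete and satisfiability is 2EXPTIME-complete.
\item If $\mu\bx\in R$, then both problems are $\Sigma^0_1$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bounds, first apply Lemma~\ref{lem:nf}. In the first case the
sentence is tame. By Theorems~\ref{thm:sound} and~\ref{thm:tame}, it suffices to
apply Lemma~\ref{lem:width} with $N=2^{O(n^2)}$. In the second case, apply that
lemma for $N=1,2,\dots$ in turn. By Theorems~\ref{thm:sound} and~\ref{thm:full},
this succeeds for some $N$ exactly on the positive instances.

The lower bounds in the first case hold already for SLTL, which is contained in
$\Lang_\emptyset$. Its static satisfiability problem is EXPSPACE-hard
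\citep{DW24}. Satisfiability for LTL with one knowledge operator, over synchronous
systems with perfect recall, is 2EXPTIME-hard \citep{HV89}. The lower bound in the
second case is Theorem~\ref{thm:pcp}, whose sentences lie in
$\Lang_{\{\mu\bx\}}$.
\end{proof}

\begin{corollary}
\begin{enumerate}
\item Every statically satisfiable sentence has a static model in which the state
sequences of each standpoint form an $\omega$-regular language.
\item In either semantics, the valid sentences are not recursively enumerable, and
no computable function bounds the width of the pre-models that satisfiable
sentences need.
\item Over static structures, \eqref{ex4} is equivalent to no tame sentence. The
tame sentence \eqref{ex3} is equivalent to no sentence of $\Lang_\emptyset$, and
hence to none of SLTL.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Apply Theorem~\ref{thm:sound} to the ultimately periodic pre-model of
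Theorem~\ref{thm:full}. The slots of its prefix and of one period are the states
of a B\"uchi automaton, with the settled slots accepting. This automaton accepts
the state sequences of the runs. Those of a standpoint $\st$ are the ones in which
$p_\st$ holds initially.

(2) The full language is closed under negation. So an enumeration of the valid
sentences, together with the enumeration of the satisfiable ones, would decide
satisfiability. By Lemma~\ref{lem:width}, a computable bound on the width would do
so too. Both contradict Theorem~\ref{thm:main}.

(3) If \eqref{ex4} had a tame equivalent, renaming variables would give tame
equivalents of $\tau_1$ and $\tau_2$. Theorem~\ref{thm:pcp} would then reduce
Post's problem to static satisfiability of tame sentences, which is decidable. The
second claim follows because $\Lang_\emptyset$ is closed under negation and
consists of tame sentences.
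\end{proof}

\section{Concluding Remarks}\label{sec:end}

We have determined the complexity of satisfiability for the sixteen fragments that
arise from choosing which fixpoints may pass through which standpoint modalities.
Three of the four kinds of recursion can be added to SLTL together without raising
its complexity. The fourth is undecidable on its own. For tableaux in the style of
\citet{Rey16}, this separates the two ways of ending a branch. Loops suffice to
certify every satisfiable sentence, but no effective pruning rule can turn the
search into a decision procedure for the full logic.

The classification is syntactic, and it leaves room for decidable classes that use
least fixpoints through boxes in a restricted way. We also leave open whether tame
sentences have a decidable satisfiability problem over structures with finitely
many precisifications. For the full logic that problem is undecidable by
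Theorem~\ref{thm:pcp}. Finally, static structures are the models of one-variable
first-order temporal logic with constant domains, so Theorem~\ref{thm:pcp} shows
that monodicity alone does not ensure decidability in the presence of fixpoints.
It would be interesting to know whether keeping least fixpoints from passing
through universal quantifiers restores it for larger monodic fragments.

\end{document}
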